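# Exploiting the Shape of Newsvendor Regret: Optimal Online Ordering for Any Number of Items, Without Demand Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Neil and Chaudhary applied expert algorithms to the multi-period newsvendor problem, and asked for an algorithm that exploits the V shape of its regret. We show that this shape removes every size parameter from the problem. For any number of items, any constraints on the order, and arbitrary unbounded demands, an online algorithm suffers at most $1+\epsilon$ times the regret of any feasible sequence of orders, plus $O(\ln\kappa/\epsilon)$ times the amount by which that sequence changes. Here $\kappa$ depends only on the ratio of revenue to cost. The coefficient is optimal up to an absolute constant, and its leading constant is exact as $\kappa\to\infty$ and $\epsilon\to0$. For one item we determine the whole optimal trade-off exactly. A similar guarantee holds for every distance of negative type, but linear growth of the regret is not enough by itself.

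## 1 Introduction

A vendor of perishable goods has to fill the shelves before any customer arrives. Suppose there are $n$ items. Item $i$ is bought for $c_i>0$ and sold for $r_i>c_i$, leaving a margin $v_i=r_i-c_i$. An order $x$ that meets demand $d$ earns $\sum_i(r_i\min\{x_i,d_i\}-c_ix_i)$. The offline optimum OPT orders exactly $d$. The profit lost relative to OPT is the *regret*

$$\ell(x,d)=\sum_{i=1}^n\big[c_i(x_i-d_i)^++v_i(d_i-x_i)^+\big].$$

The game lasts $T$ periods. After each period the demand $d_t\in[0,\infty)^n$ is revealed and leftovers are discarded. Items compete for money and space, so every order must lie in a known closed set $K\subseteq[0,\infty)^n$. This set need not be convex. It may express budgets, case packs, or a limit on the number of items carried.

Stochastic approaches fit a demand distribution and optimize against it. O'Neil and Chaudhary [16] instead ran expert algorithms on a grid of orders, for one item with demands in a known range $[m,M]$. They compared with STOPT, the best fixed order, and SSTOPT, the best sequence with $k$ constant pieces. Their bounds depend on the range, the grid size and the horizon. They observed that the worst case for general experts cannot arise here, because regret rises linearly on both sides of the demand, and they left open how to use this fact.

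We compare with every *plan* $u=(u_1,\dots,u_T)\in K^T$. Fix an initial order $x_0\in K$, put $u_0=u_{T+1}=x_0$, and define

$$L(u)=\sum_{t=1}^T\ell(u_t,d_t),\qquad P_i(u)=\sum_{t=1}^{T+1}(u_{t,i}-u_{t-1,i})^+,\qquad P(u)=\sum_i r_iP_i(u).$$

The *movement* $P(u)$ is half the length of the loop $u_0,\dots,u_{T+1}$ in the norm $\|x\|=\sum_i r_i|x_i|$.

The name of an algorithm will stand for its expected total regret. We call ALG *$(a,b)$-competitive* if

$$\mathrm{ALG}\le a\,L(u)+b\,P(u)+C$$

for all horizons, demand sequences and plans, with $C$ independent of all three. Our upper bounds of this form have $C=0$.

As in [16], regret is measured from ordering exactly the demand. If it were measured from the best order in $K$, dependence on $n$ would be unavoidable: room for one unit and arbitrary 0/1 demands give a general $n$-expert problem.

## 2 Goals of This Paper

We want to know how small $b$ can be when $a=1+\epsilon$, for $0<\epsilon\le1$. Among general experts it grows with the logarithm of their number. For the newsvendor, that number turns out to be replaced by the asymmetry of the V,

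$$\kappa=\max_i\frac{r_i}{\min\{c_i,v_i\}}\ \ge 2 .$$

| Setting | Least possible $b$ | Theorems |
|---|---|---|
| Worst case over all $n$ and $K$ | $\Theta(\ln\kappa/\epsilon)$; asymptotic to $\ln\kappa/(2\epsilon)$ as $\kappa\to\infty$, $\epsilon\to0$ | 4.1, 5.1, 5.2 |
| One item, any prices | Determined exactly; between $\frac{1+\epsilon}{2\epsilon}$ and $\frac{(1+\epsilon)^2}{2\epsilon}$ | 4.3, 5.1 |
| Regret is a distance of negative type | At most $1+1/\epsilon$ | 4.4 |
| Regret is $\max_i\lvert x_i-d_i\rvert$ | At least $(1-\epsilon)n/2$ | 5.3 |

In the last two rows, movement is path length in the same distance. The first row is our main result.

## 3 Related Work

### The Newsvendor Problem

Vairaktarakis [19] studied worst-case ordering of several items under a budget. Online methods have since been developed for censored demand [10, 14], drifting demand [1, 6], and inventory systems with convex capacity constraints [17]. These papers give additive bounds that grow with the horizon and with a scale for the demands or orders. Several treat features, such as censoring, that we do not.

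We split an order into yes-or-no decisions about single units. This is the reduction from quantile prediction to classification of Langford, Oliveira and Zadrozny [12]. Besbes and Mouchtaki [3] showed that two-point demands are the worst case for independent samples.

### Learning from Experts

Weighted Majority [13] and its entropic tracking variants [9] pay a logarithm of the dimension. Gradient methods compete with moving comparators [21], optimally so for general convex losses [20]. Their bounds contain the diameter of $K$ and a Euclidean gradient norm, which here grows like $\sqrt n$. Jacobsen and Cutkosky [11] allow unbounded domains, with a bound that depends on the comparator's size and on $T$. Follow the Perturbed Leader handles nonconvex problems at a cost polynomial in $n$ [18]. We know of no earlier adversarial bound for the constrained problem that is free of $n$, even for bounded demands and a fixed comparator.

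Two lines of work in competitive analysis are close to our methods.

- Bansal et al. [2] chase convex functions on the line by adding probability mass near the minimizer and removing it from the tails. The memory update of our single-item algorithm is essentially theirs. For one item, our contribution is the exact trade-off rather than the order $1/\epsilon$.
- Mirror descent for metrical task systems [4, 7] uses shifted entropies with an auxiliary potential, as we do. There, separate guarantees for service and movement cost a logarithm of the number of states, even on trees.

Carmel and Krauthgamer [5] obtained dimension-free sampling bounds for medians from the classical embedding of $\ell_1$ into squared Euclidean distance. Theorem 4.4 uses the same embedding against adversarial sequences and moving comparators.

## 4 Algorithms

### UMD

UMD (Unit Mirror Descent) keeps, for each item $i$ and level $y$, the probability of ordering more than $y$ units. After each period it moves these probabilities toward the observed demand, while keeping them consistent with some distribution on $K$. Its guarantee involves

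$$\Lambda_i=\int_0^1\frac{r_i\,dp}{c_ip+v_i(1-p)}=\frac{r_i\ln(v_i/c_i)}{v_i-c_i},$$

which equals 2 when $v_i=c_i$. Writing $s=\max\{v_i/c_i,c_i/v_i\}$, we have $\Lambda_i=\ln s+2\ln s/(s-1)$. Hence $\Lambda:=\max_i\Lambda_i$ satisfies $2\le\Lambda\le2+\ln\kappa$.

**Theorem 4.1.** *For every $n$, every closed $K$, every $\epsilon\in(0,1]$, every demand sequence and every plan $u$,*

$$\mathrm{UMD}\le(1+\epsilon)L(u)+\frac{(1+\epsilon)^2}{2\epsilon}\sum_{i=1}^n\Lambda_i\,r_iP_i(u).$$

*If $K$ is convex, the algorithm can be made deterministic.*

Appendix A gives the proof. It also shows that, under a single budget constraint, an update reduces to a search for one multiplier.

### AUTO

When $K$ is bounded, the parameter $\epsilon$ can be removed by running several copies of UMD, in the manner of [20]. Demands may still be unbounded.

**Theorem 4.2.** *Let $K$ have diameter $R>0$ in the norm $\|\cdot\|$. AUTO needs only the prices, $K$ and $x_0$, and for every demand sequence and plan,*

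$$\sqrt{\mathrm{AUTO}}\le\sqrt{L(u)}+33\sqrt{\Lambda\,(P(u)+R)}.$$

The proof is in Appendix B. For example, suppose every order and every demand vector has retail value at most $V$. Then AUTO earns within $O(V\sqrt{\Lambda kT})$ of SSTOPT, for all $k$ at once and for a catalog of any size.

The theorem also bears on the comparison that [16] made by simulation. Take any demand process, and let $u$ be the orders of a policy with perfect knowledge of its law. By Minkowski's inequality, the bound still holds with each quantity replaced by its expectation. So AUTO is within a factor $1+o(1)$ of that policy whenever $\Lambda(\mathbb EP+R)=o(\mathbb EL)$.

### TRIM

Now let $n=1$ and $K=[0,\infty)$, and choose the currency so that $r=c+v=1$. TRIM keeps a memory of total mass $W$, initially placed at $x_0$. After each period it adds mass 1 at the demand, then discards mass $c$ from the top and mass $v$ from the bottom. It orders a weighted average of the memory, with weights determined by rank.

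When $r=2c$ and $2W$ is an integer, the rule is very short. Keep $2W$ numbers, insert two copies of each new demand, delete the largest and smallest entries, and order the mean.

Consider the Markov chain on $[0,W]$ that moves from $z$ to

$$z^\uparrow=\min\{z+v,W\}\ \text{ with probability }c,\qquad z^\downarrow=\max\{z-c,0\}\ \text{ with probability }v.$$

Let $Z$ have its stationary law, and put $\alpha(W)=v/\mathbb E\min\{v,W-Z\}$.

**Theorem 4.3.** *For every $W>0$, every demand sequence and every plan,*

$$\mathrm{TRIM}\le\alpha(W)\,\big(L(u)+W\,P(u)\big).$$

*Moreover $\alpha(W)\ge1+\frac1{2W}$, and $\alpha(W)\le1+\frac1{2W-1}$ if $W>1/2$.*

The weights and the proof appear in Appendix C.

### NEG

A metric $\rho$ has *negative type* if $\rho(x,y)=\|\phi(x)-\phi(y)\|_2^2$ for some map $\phi$ into a Hilbert space. Examples are $\ell_1$, Euclidean distance, tree distances and the Kendall distance on rankings. Suppose the regret is $\rho(x_t,d_t)$, demands are arbitrary points, and orders lie in a subset $K$ whose closed balls are compact.

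**Theorem 4.4.** *For every $\epsilon>0$, every demand sequence and every plan,*

$$\mathrm{NEG}\le(1+\epsilon)\sum_{t=1}^T\rho(u_t,d_t)+\Big(1+\frac1\epsilon\Big)\sum_{t=1}^T\rho(u_{t-1},u_t).$$

Appendix D describes NEG and proves this bound.

## 5 Hard Demand Sequences

The following bounds apply to randomized algorithms. Each uses a random demand sequence that ignores the algorithm's orders.

### 5.1 One Item: A Mix of Two Demands

**Theorem 5.1.** *For one item, $K=[0,\infty)$ and $a,b>0$, an $(a,b)$-competitive algorithm exists if and only if $a\ge\alpha(b/a)$.*

*Proof.* Put $W=b/a$. Sufficiency is Theorem 4.3.

For necessity, fix $m<M$. Let each demand independently be $M$ with probability $c$, and $m$ otherwise. Every order has expected regret at least $cv(M-m)$. By Claim C.1, there is a plan with values in $\{m,M\}$, chosen in hindsight, for which

$$\mathbb E[L+WP]\le (M-m)\,T\,cv/\alpha(W)+O(1).$$

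Letting $T\to\infty$ gives $a\ge\alpha(W)$. ∎

For $a=1+\epsilon$, the bounds on $\alpha$ show that $W\ge1/(2\epsilon)$ is necessary and $W=(1+\epsilon)/(2\epsilon)$ is sufficient. This gives the second row of the table.

### 5.2 Many Items: One Budget

A single budget constraint already forces the factor $\ln\kappa$.

**Theorem 5.2.** *Let all items have $r=1$ and $c=1/\kappa$. Take $n=\lfloor\kappa/\ln^2\kappa\rfloor$ and $K=\{x\in[0,1]^n:\sum_ix_i\le n-1\}$. Every $(1+\epsilon,b)$-competitive algorithm has*

$$b\ge(1-o(1))\frac{\ln\kappa}{2\epsilon}$$

*as $\kappa\to\infty$, uniformly in $\epsilon\in(0,1]$.*

*Proof.* Put $q=1/\ln\kappa$, $\bar q=(1+2\epsilon)q$ and $\xi=(\ln n)^{-1/3}$. Take $\kappa$ large, so that $c\le q$ and $\bar q\le1/2$. Divide time into independent blocks of length

$$\tau=\left\lfloor\frac{(1-\xi)(1-\bar q)\ln n}{2\epsilon^2q}\right\rfloor .$$

In each block choose a hidden item $I$ uniformly. Given $I$, demands are independent 0/1 variables. Item $i$ has mean $q_i$, where $q_I=q$ and $q_i=\bar q$ for $i\ne I$.

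Write an order as $x=\mathbf 1-y$, so that $y\ge0$ and $\sum_iy_i\ge1$. Given $I$, its expected regret is

$$C_0+\sum_iy_i(q_i-c),\qquad C_0=c\sum_i(1-q_i)\le q^2 .$$

Scaling $y$ down to sum 1 does not increase this, so we may assume $\sum_iy_i=1$. The plan that omits exactly item $I$ has expected regret $C_0+q-c$. Each period therefore contributes at least

$$(\bar q-q)(1-\mathbb Ey_I)-\epsilon(C_0+q)\ \ge\ \epsilon q\,(1-2\,\mathbb Ey_I-q)\tag{1}$$

to $\mathbb E[\mathrm{ALG}-(1+\epsilon)L]$.

It remains to bound $\mathbb Ey_I$. Let $\mathbb P_i$ be the law given $I=i$, and let $\mathbb P_0$ be the law in which all items have mean $\bar q$ in this block. Let $S$ be the log-likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the demands seen so far. Under $\mathbb P_i$ it is a sum of at most $\tau$ independent terms. Each has mean

$$\int_q^{\bar q}\frac{s-q}{s(1-s)}\,ds\le\frac{2\epsilon^2q}{1-\bar q}$$

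and variance at most

$$q\,\ln^2\frac{\bar q(1-q)}{q(1-\bar q)}\le\frac{4\epsilon^2q}{(1-\bar q)^2}.$$

Thus $S$ has mean at most $(1-\xi)\ln n$ and variance at most $4\ln n$. Split according to whether $S\le(1-\xi/2)\ln n$. A change of measure and Chebyshev's inequality give

$$\mathbb E_iy_i\le n^{1-\xi/2}\,\mathbb E_0y_i+\frac{16}{\xi^2\ln n}.$$

Averaging over $i$ yields $\mathbb Ey_I\le n^{-\xi/2}+16/(\xi^2\ln n)=o(1)$.

By (1), each block contributes at least $(1-o(1))\tau\epsilon q=(1-o(1))\ln\kappa/(2\epsilon)$. The plan's movement is at most 1 per block, plus $2n$ in total. Letting the number of blocks grow proves the theorem. ∎

Replacing $x$ and $d$ by $\mathbf 1-x$ and $\mathbf 1-d$ gives the same bound for thin margins, $v=1/\kappa$. For bounded $\kappa$, Theorem 5.1 gives $b\ge1/(2\epsilon)$. So for every price ratio, the coefficient in Theorem 4.1 is optimal up to an absolute constant.

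### 5.3 Linear Growth Is Not Enough

In any metric, repeating the previous demand costs at most twice a plan's regret plus its path length, by the triangle inequality. For some norms, no smaller ratio is possible independently of the dimension.

**Theorem 5.3.** *Let $K=[0,4]^n$, and measure both regret and path length in the maximum norm. Every $(a,b)$-competitive algorithm has $b\ge(2-a)n/2$.*

*Proof.* Use blocks of $n$ periods, each with a fresh uniform $s\in\{-1,1\}^n$. In period $j$ of a block, item $j$ has demand $2+2s_j$ and all other items have demand 2. The two possible demand vectors are at distance 4, so every order has expected regret at least 2. The order $2\cdot\mathbf 1+s$ has regret 1 in each period, and it moves at most 2 between blocks. Hence $2n\le an+2b$. ∎

## 6 Conclusion

The shape of newsvendor regret lets a vendor compete with every feasible plan at a price independent of the number of items, the constraints, the demand range and the horizon. What remains is the asymmetry between overstocking and understocking. It has almost no effect on one item, and it costs a logarithmic factor once items share a budget.

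Our results assume that demand is fully observed and that items do not substitute for one another. For general nonconvex $K$ we make no claim about running time. For fixed $\kappa$, the constant in the constrained problem is still open: at $r=2c$ our bounds differ by a factor tending to 2 as $\epsilon\to0$.

## References

[1] L. An, A. A. Li, B. Moseley, and R. Ravi. The nonstationary newsvendor with (and without) predictions. arXiv:2305.07993.

[2] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX*, 2015.

[3] O. Besbes and O. Mouchtaki. How big should your data really be? Data-driven newsvendor: learning one sample at a time. *Management Science*, 2023.

[4] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

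[5] A. Carmel and R. Krauthgamer. Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491.

[6] X. Chen, J. Lyu, S. Yuan, and Y. Zhou. Learning when to restart: Nonstationary newsvendor from uncensored to censored demand. arXiv:2509.18709.

[7] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *COLT*, 2019.

[8] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

[9] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *J. Mach. Learn. Res.*, 2001.

[10] W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 2009.

[11] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *COLT*, 2022.

[12] J. Langford, R. Oliveira, and B. Zadrozny. Predicting conditional quantiles via reduction to classification. In *UAI*, 2006.

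[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[14] G. Lugosi, M. G. Markakis, and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739.

[15] R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 2013.

[16] S. O'Neil and A. Chaudhary. Comparing online learning algorithms to stochastic approaches for the multi-period newsvendor problem. In *ALENEX*, 2008.

[17] A. Pineci and Y. Xu. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

[18] A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *ALT*, 2020.

[19] G. L. Vairaktarakis. Robust multi-item newsboy models with a budget constraint. *International Journal of Production Economics*, 2000.

[20] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

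[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A UMD Operation and Bounds

### Definitions

Fix an item and omit its index. Suppose one unit is stocked with probability $p$. Its expected regret is $A_0(p)=cp$ if the unit is not demanded, and $A_1(p)=v(1-p)$ if it is.

Put $w=A_0+A_1$, and choose $\psi$ on $[0,1]$ with $\psi''=1/w$. Its Bregman divergence is

$$D(p,z)=\psi(p)-\psi(z)-\psi'(z)(p-z)=\int_z^p\frac{p-s}{w(s)}\,ds .$$

Let $\theta=\epsilon/(1+\epsilon)\le1/2$ and $B=r^2/(2\theta)\ge r^2$. The analysis uses the potential

$$\Phi(p)=A_0(p)-rc\,D(0,p).$$

A random order $X$ with finite mean has the *profile* $p(i,y)=\mathbb P(X_i>y)$, for $y\ge0$. Let $\mathcal M$ be the convex set of profiles of such orders with values in $K$. Let $\sigma_t(i,y)$ be 1 if $d_{t,i}>y$, and 0 otherwise. Define

$$\ell_t(p)=\sum_i\int_0^\infty A_{i,\sigma_t(i,y)}\big(p(i,y)\big)\,dy,$$

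$$\mathcal D(p,z)=\sum_iB_i\int_0^\infty D_i\big(p(i,y),z(i,y)\big)\,dy,\qquad \bar\Phi(p)=\sum_i\int_0^\infty\Phi_i\big(p(i,y)\big)\,dy .$$

By Fubini's theorem, $\ell_t(p)=\mathbb E\,\ell(X,d_t)$. The other integrals are finite because profiles are integrable, $D(p,z)=O((p-z)^2)$, and $\Phi$ is Lipschitz with $\Phi(0)=0$.

### Algorithm UMD

Let $p_1$ be the profile of $x_0$. In period $t$, draw an order in $K$ with profile $p_t$. After seeing the demand, set

$$p_{t+1}\in\operatorname*{argmin}_{p\in\mathcal M}\ \big\{\ell_t(p)+\mathcal D(p,p_t)\big\}.$$

The minimum is attained. A minimizing sequence of distributions has bounded means, so a subsequence converges weakly to a distribution on the closed set $K$. Its profiles converge almost everywhere, and Fatou's lemma applies.

If $K$ is convex, the vendor can order $\mathbb EX$ instead. By Jensen's inequality this does not increase the regret.

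### Analysis

A standard analysis charges a small amount for every unit that might be stocked, and these charges grow with the catalog and the range. Part (a) below charges each unit only a fraction of its own regret, up to a difference that telescopes.

**Claim A.1.** *For $\sigma\in\{0,1\}$ and all $p,z\in[0,1]$:*

*(a) $(1-\theta)A_\sigma(z)\le A_\sigma(p)+B\,D(p,z)+\Phi(z)-\Phi(p)$.*

*(b) $\Phi(\sigma)-\Phi(z)\le B\,D(\sigma,z)$.*

*(c) $-D(0,1)\le D(1,z)-D(0,z)\le D(1,0)$, and $D(0,1)+D(1,0)=\Lambda/r$.*

*Proof.* We have $D(0,z)=\int_0^z s/w(s)\,ds$ and $D(1,z)=\int_z^1(1-s)/w(s)\,ds$. Using $r=c+v$, we get

$$(A_0-\Phi)'=rA_0/w,\qquad (A_1-\Phi)'=-rA_1/w.\tag{2}$$

For (a), put $Q=A_\sigma-\Phi$ and $k=A_\sigma/w\in[0,1]$. We must show

$$Q(z)-Q(p)-B\,D(p,z)\le\theta A_\sigma(z).$$

As the argument moves toward $\sigma$, both $A_\sigma$ and $k$ decrease, and by (2), $Q$ decreases at rate $rk$. So the left side is nonpositive unless $p$ is strictly closer to $\sigma$ than $z$ is.

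In that case $A_\sigma(z)>0$. Let $s$ lie strictly between $z$ and $p$. Between $z$ and $s$ we have $\psi''=k/A_\sigma\ge k(s)/A_\sigma(z)$, and therefore

$$|\psi'(s)-\psi'(z)|\ge\frac{k(s)\,|s-z|}{A_\sigma(z)}.$$

The divergence $D(p,z)$ is the integral of $|\psi'(s)-\psi'(z)|$ over the interval between $z$ and $p$. Integrating over that interval,

$$Q(z)-Q(p)-B\,D(p,z)\le\int k(s)\Big(r-\frac{B|s-z|}{A_\sigma(z)}\Big)ds\le\int_0^\infty\Big(r-\frac{Bx}{A_\sigma(z)}\Big)^+dx .$$

The last integral equals $r^2A_\sigma(z)/(2B)=\theta A_\sigma(z)$.

For (b), integrate (2) to obtain

$$\Phi(0)-\Phi(z)=rc\,D(0,z)-A_0(z),\qquad\Phi(1)-\Phi(z)=rv\,D(1,z)-A_1(z),$$

and use $B\ge r^2$.

For (c), the function $D(1,z)-D(0,z)$ has derivative $-1/w(z)$. It falls from $D(1,0)$ to $-D(0,1)$, by a total of $\int_0^1dz/w(z)=\Lambda/r$. ∎

Now fix a plan, and let $q_t$ be the 0/1 profile of $u_t$. The objective minimized by $p_{t+1}$ has a nonnegative derivative in the direction $q_t-p_{t+1}$. We may differentiate under the integral, since $\psi'$ is bounded and this direction is integrable. With the identity

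$$(\psi'(p)-\psi'(z))(q-p)=D(q,z)-D(q,p)-D(p,z),$$

we obtain

$$\ell_t(p_{t+1})+\mathcal D(p_{t+1},p_t)\le\ell(u_t,d_t)+\mathcal D(q_t,p_t)-\mathcal D(q_t,p_{t+1}).$$

Apply Claim A.1(a) at every $(i,y)$, with $z=p_t(i,y)$ and $p=p_{t+1}(i,y)$. The claim holds for every $p$, so it does not matter how the constraints have moved that unit. Integrating gives

$$(1-\theta)\ell_t(p_t)\le\ell(u_t,d_t)+\mathcal D(q_t,p_t)-\mathcal D(q_t,p_{t+1})+\bar\Phi(p_t)-\bar\Phi(p_{t+1}).$$

Since $p_1=q_0=q_{T+1}$, we have $\mathcal D(q_0,p_1)=0$. Part (b) gives $\bar\Phi(p_1)-\bar\Phi(p_{T+1})\le\mathcal D(q_{T+1},p_{T+1})$. Summing over the periods,

$$(1-\theta)\,\mathrm{UMD}\le L(u)+\sum_{t=1}^{T+1}\big[\mathcal D(q_t,p_t)-\mathcal D(q_{t-1},p_t)\big].$$

By part (c), each unit of increase in item $i$ adds at most $B_iD_i(1,0)$ to the last sum. Each unit of decrease adds at most $B_iD_i(0,1)$. Around the loop, increases and decreases both total $P_i(u)$. So the sum is at most

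$$\sum_i\frac{B_i\Lambda_i}{r_i}P_i(u)=\frac1{2\theta}\sum_i\Lambda_ir_iP_i(u).$$

Multiplying by $1/(1-\theta)=1+\epsilon$ proves Theorem 4.1. ∎

### A.1 Budget Constraints

Let $K=\{x\ge0:Gx\le g\}$, where $G\ge0$ and $g>0$. Enlarge $\mathcal M$ to all $[0,1]$-valued functions $p$ for which the vector $x_i=\int_0^\infty p(i,y)\,dy$ lies in $K$, and order that vector. We have

$$(x_i-d_i)^+\le\int_{d_i}^\infty p\,dy,\qquad(d_i-x_i)^+\le\int_0^{d_i}(1-p)\,dy,\tag{3}$$

so the regret is at most $\ell_t(p)$. The enlarged set is convex, and the analysis is unchanged.

For each item, cut the line at the initial order and at the demands seen. By induction, $p_t$ is constant between cuts and zero beyond the last one. Averaging a candidate between cuts, and setting it to zero beyond the last, preserves feasibility and does not raise the objective. The update is therefore a convex program in at most $n(t+1)$ variables. Its solution is

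$$\psi_i'\big(p_{t+1}(i,y)\big)=\psi_i'\big(p_t(i,y)\big)+\frac{r_i\sigma_t(i,y)-c_i-(G^{\mathsf T}\lambda)_i}{B_i},$$

clipped to $[\psi_i'(0),\psi_i'(1)]$, where $\lambda\ge0$ is the vector of Lagrange multipliers. With one budget, $\lambda$ is a number and can be found by bisection.

## B AUTO Operation and Bounds

### Algorithm AUTO

AUTO works in phases $k=0,1,\dots$. Phase $k$ ends once AUTO's expected regret within it reaches $4^kR$. This expectation is over AUTO's own randomness, so it can be computed from the demands.

At the start of phase $k$, AUTO starts copies $j=0,\dots,k$ of UMD from $x_0$. Copy $j$ has parameter $\epsilon_j=2^{j-k}$ and initial weight $2^{-j}$. In each period AUTO follows a copy drawn in proportion to the weights. It then multiplies each weight by $e^{-\eta f}$, where $f$ is that copy's expected regret in the period and $\eta=2^{-k}/R$.

### Analysis

Put $Y=\Lambda(P(u)+R)\ge R$. Consider phase $k$ without its last period. Let $E$, $E_j$ and $L_k$ be the regrets of AUTO, copy $j$ and the plan on these periods. Then $E<4^kR$.

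In one period, any two feasible orders differ in regret by at most $R$. Subtracting the smallest of the copies' regrets does not change the sampling probabilities, and it leaves values $f'\in[0,R]$ with $f'^2\le Rf$. The usual weight-sum argument, with $e^{-x}\le1-x+x^2/2$, gives

$$E-E_j\le\frac{j+1}{\eta}+\frac{\eta RE}{2}\le2^{j+k+1}R .$$

Restricting the plan to these periods shortcuts its loop, so its movement does not increase. If $L_k\le E$, Theorem 4.1 gives

$$E_j-L_k\le\epsilon_j4^kR+2Y/\epsilon_j .$$

Hence

$$E-L_k\le2^k\big(3\cdot2^jR+2^{1-j}Y\big),$$

and this is trivially true when $L_k>E$.

Put $s=\sqrt{Y/R}\ge1$. If $s\le2^k$, choose $j$ with $s/2<2^j\le s$, which gives $E-L_k\le7\cdot2^k\sqrt{YR}$. If $s>2^k$, then already $E\le2^k\sqrt{YR}$. The omitted period adds at most $R$ to the difference. So in phase $k$, AUTO exceeds the plan by at most $8\cdot2^k\sqrt{YR}$.

Let $k^*$ be the last phase. Either $k^*=0$ or $\mathrm{AUTO}\ge4^{k^*-1}R$. Summing over the phases,

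$$\mathrm{AUTO}-L(u)\le16\cdot2^{k^*}\sqrt{YR}\le16Y+32\sqrt{Y\cdot\mathrm{AUTO}} .$$

Thus $(\sqrt{\mathrm{AUTO}}-16\sqrt Y)^2\le L(u)+272Y$, and Theorem 4.2 follows. ∎

## C TRIM Operation and Bounds

### Definitions

Recall that $c+v=1$, and write $\alpha=\alpha(W)$. For one unit with demand bits $\sigma_1,\dots,\sigma_N$, a plan is a sequence of bits $b_0,\dots,b_{N+1}$. Charge it $A_{\sigma_t}(b_t)$ in period $t$, and $W$ for each change from 0 to 1. Let $F_N(b)$ be the least cost of ending with $b_{N+1}=b$. Then

$$F_N(b)=\min_{b'\in\{0,1\}}\big[F_{N-1}(b')+A_{\sigma_N}(b')+W(b-b')^+\big].$$

Start this recursion from $F_0(0)=0$ and $F_0(1)=W-z$, for $z\in[0,W]$. The values $z=0$ and $z=W$ correspond to $b_0=0$ and $b_0=1$.

Let $z_1=z$, and let $z_{t+1}$ be $z_t^\uparrow$ if $\sigma_t=1$ and $z_t^\downarrow$ otherwise. Checking both values of $\sigma_t$ gives, by induction,

$$F_t(1)=F_t(0)+W-z_{t+1},\qquad F_t(0)-F_{t-1}(0)=\sigma_t\min\{v,W-z_t\}.\tag{4}$$

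**Claim C.1.** *If the bits are independent with mean $c$, then $\mathbb EF_N(0)=Ncv/\alpha+O(1)$. Moreover, there is a convex, nondecreasing, $\alpha$-Lipschitz function $H$ on $[0,W]$ with*

$$H(z)=cv-\alpha c\min\{v,W-z\}+cH(z^\uparrow)+vH(z^\downarrow).\tag{5}$$

*Proof.* A run of $\lceil W/c\rceil$ zeros sends every state to 0. So the chain has a unique stationary law and converges to it geometrically. This law has an atom at 0, so $\alpha$ is finite.

By (4), the expected increments of $F_N(0)$ converge geometrically to $cv/\alpha$. This proves the first statement and shows that

$$H(z)=\lim_{N\to\infty}\big(Ncv-\alpha\,\mathbb E_zF_N(0)\big)$$

exists. Conditioning on the first bit gives (5). For fixed bits, $F_N(0)$ is a minimum of affine functions of $z$ with slopes 0 or $-1$. This gives the stated shape of $H$. ∎

### Algorithm TRIM

Following the equalizer method of Cover [8], define $h(z)=(H(z)-H(z^\downarrow))/c$. This definition and (5) say that

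$$A_0(h(z))=H(z)-H(z^\downarrow),\qquad A_1(h(z))=\alpha\min\{v,W-z\}+H(z)-H(z^\uparrow).\tag{6}$$

In particular $h(0)=0$ and $h(W)=1$. Extending $H$ by a constant to the left of 0 keeps it convex, so $h$ is nondecreasing. Thus $h$ takes values in $[0,1]$.

Let $z_t(y)$ be the mass of the memory strictly above $y$ at the start of period $t$. TRIM orders

$$x_t=\int_0^\infty h(z_t(y))\,dy .$$

### Analysis

Fix a level $y$, and let $\sigma_t$ indicate whether $d_t>y$. The memory update sends $z_t(y)$ to $z_t(y)^\uparrow$ if $\sigma_t=1$, and to $z_t(y)^\downarrow$ otherwise. By (4) and (6),

$$\sum_{t=1}^TA_{\sigma_t}(h(z_t))=\alpha F_T(0)+H(z_1)-H(z_{T+1}).$$

If $y\ge x_0$, then $z_1=0$, and the right side is at most $\alpha F_T(0)$ by monotonicity. If $y<x_0$, then $z_1=W$, and the Lipschitz property bounds it by $\alpha(F_T(0)+W-z_{T+1})=\alpha F_T(1)$.

In both cases the sum is at most $\alpha$ times the cost of the loop of bits $\mathbf 1\{u_t>y\}$, for $t=0,\dots,T+1$. These costs integrate over $y$ to $L(u)+WP(u)$. Together with (3), this proves the guarantee in Theorem 4.3.

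To estimate $\alpha$, take one step from the stationary law. Before clipping, the step has mean 0 and variance $cv$. Let $U\in[0,v]$ and $V\in[0,c]$ be the amounts clipped at $W$ and at 0.

Stationarity of the mean gives $\mathbb EU=\mathbb EV=:J$, and the definition of $\alpha$ gives $cv/\alpha=cv-J$. Stationarity of the second moment gives

$$cv=2WJ+\mathbb EU^2+\mathbb EV^2 .$$

Since $0\le\mathbb EU^2+\mathbb EV^2\le(v+c)J=J$, we get

$$\frac1{2W+1}\le1-\frac1\alpha\le\frac1{2W}.$$

These are the stated bounds, and Theorem 4.3 is proved. ∎

If $c=v=1/2$ and $2W$ is an integer, the chain stays on the multiples of $1/2$. There (6) is solved by $h(z)=z/W$ and $\alpha=1+1/(2W)$. This is the short rule of Section 4.

## D NEG Operation and Bounds

### Definitions

For a distribution $\mu$ on $K$ with $\mathbb E_\mu\rho(X,x_0)<\infty$, put $\bar\phi(\mu)=\mathbb E_\mu\phi(X)$ and $S(\mu)=\mathbb E_\mu\|\phi(X)-\bar\phi(\mu)\|_2^2$. For every point $y$,

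$$\mathbb E_\mu\rho(X,y)=\|\bar\phi(\mu)-\phi(y)\|_2^2+S(\mu).\tag{7}$$

The quantity $\|\bar\phi(\mu)-\bar\phi(\nu)\|_2^2$ is half the energy distance between $\mu$ and $\nu$, and can be computed from $\rho$ alone [15].

### Algorithm NEG

Let $\mu_1$ be the point mass at $x_0$. Write $\bar\phi_t=\bar\phi(\mu_t)$ and $S_t=S(\mu_t)$. In period $t$, draw the order from $\mu_t$. Then let $\mu_{t+1}$ minimize

$$\mathbb E_\mu\rho(X,d_t)+\tfrac1\epsilon\|\bar\phi(\mu)-\bar\phi_t\|_2^2 .$$

A minimizing sequence is tight, because closed balls of $K$ are compact. The second moments of $\phi(X)$ are bounded along it, so the means converge along a weakly convergent subsequence. The minimum is therefore attained.

### Analysis

Let $V_t$ be the minimum value. First-order optimality in the direction of the point mass at $u_t$ gives

$$V_t\le\rho(u_t,d_t)+\tfrac1\epsilon\big(\|\phi(u_t)-\bar\phi_t\|_2^2-\|\phi(u_t)-\bar\phi_{t+1}\|_2^2\big).$$

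In the other direction, use (7) and the inequality $\|x\|_2^2+\|y\|_2^2/\epsilon\ge\|x+y\|_2^2/(1+\epsilon)$:

$$V_t\ge\frac{\|\bar\phi_t-\phi(d_t)\|_2^2}{1+\epsilon}+S_{t+1}\ge\frac{\mathbb E_{\mu_t}\rho(X,d_t)}{1+\epsilon}+S_{t+1}-S_t .$$

By (7) and the triangle inequality for $\rho$,

$$\|\phi(u_t)-\bar\phi_t\|_2^2-\|\phi(u_{t-1})-\bar\phi_t\|_2^2\le\rho(u_{t-1},u_t).$$

Sum over $t$, using $S_1=0$ and $\bar\phi_1=\phi(u_0)$, and drop the nonnegative final terms. We obtain

$$\frac{\mathrm{NEG}}{1+\epsilon}\le\sum_{t=1}^T\rho(u_t,d_t)+\frac1\epsilon\sum_{t=1}^T\rho(u_{t-1},u_t),$$

which is Theorem 4.4. ∎
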